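\documentclass[a4paper,10pt]{amsart}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}[defi]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title[Cluster recovery in mixtures of multivariate regressions]{Cluster recovery under an arbitrary design in finite mixtures of multivariate regressions with Gaussian random coefficients}
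\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a mixture of $k$ Gaussian regressions in which the number $p$ of covariates and the number $q$ of responses may both exceed the sample size $n$. The design is fixed and arbitrary. The coefficient matrices are independent, each with i.i.d.\ centered Gaussian columns. The covariances of these columns and of the noise are unknown, depend on the component, and have their eigenvalues in a known interval.

To each set of observations we attach a strength $\sigma$, which is a log-determinant functional of the Gram matrix. An exponential-time estimator recovers the clusters exactly, with high probability, when $q\sigma\gtrsim\min(k,\log n)\log n$ on every cluster. Conversely, for every design and equal proportions, the minimax error probability is at least a quarter of the probability that $q\sigma\le 1/16$ on the union of two given clusters.

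For fixed $k$, equal proportions, and an isotropic Gaussian design with $p\gtrsim\log n$ and signal level $\tau^2\le1$, the critical number of responses is of order $(\tau^{-2}+p/(n\tau^4))\log n$. The clusters can therefore be recoverable when the coefficients cannot be estimated.
\end{abstract}

\maketitle

\section*{Introduction}

A finite mixture of regressions describes a population made of several subpopulations, each with its own linear relation between covariates and response. An individual $i$ of the subpopulation $r$ satisfies
$$Y_i=\beta_r x_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\Sigma_r),\qquad x_i\in\R^p,\quad Y_i\in\R^q .$$
The main reason for fitting this model is to find the subpopulations. When covariates and responses are curves or genomic profiles, both $p$ and $q$ may be far larger than the number $n$ of individuals.

The high-dimensional theory has concentrated on penalized maximum likelihood. For $q=1$, St\"adler, B\"uhlmann and van de Geer \cite{Stadler} prove an oracle inequality for the Lasso under restricted eigenvalue and margin conditions. Meynet \cite{Meynet} obtains an $\ell_1$-oracle inequality which needs only bounded parameters. Devijver \cite{Devijver} extends it to multivariate responses with unknown covariance matrices, and Nguyen et al.\ \cite{Nguyen} extend it to mixtures of experts.

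The aim of \cite{Devijver} is to allow $p,q\gg n$ with no condition on the Gram matrix. However, the bound obtained there contains a term of order at least $q/\sqrt n$. Some such term is to be expected, because the Kullback-Leibler loss requires estimating $q\times q$ covariance matrices. Moreover, a bound on the density does not identify the subpopulations. This leaves the following question.

\begin{quote}
\emph{For an arbitrary design and unknown covariance matrices, when can the clusters be recovered?}
\end{quote}

Some assumption on the coefficients is needed. If the $x_i$ are linearly independent, any list of mean vectors is compatible with any partition of the sample. We use the random effects model in which the $\beta_r$ are independent matrices, each with i.i.d.\ centered Gaussian columns. The covariance matrices of these columns and of the noise are only assumed to have their eigenvalues in a known interval.

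In this model the answer is given by one functional of the design. For a set $S$ of observations, let $X_S$ be the corresponding rows of the design matrix, and put
$$h(S)=\frac12\log\det(I+X_SX_S^t),\qquad
\sigma(V)=\min_{V=S_1\sqcup\dots\sqcup S_m,\ m\ge2}\ \frac{h(S_1)+\dots+h(S_m)-h(V)}{m-1}.$$
We prove that $k$ clusters are recovered exactly when $q\sigma\gtrsim\min(k,\log n)\log n$ on each of them. For equal proportions, we prove that $q\sigma\gtrsim1$ is needed on the union of two clusters. For equal proportions and every design, the number of responses required is thus determined up to logarithmic factors and a factor two in the number of components. A large $q$, which is a cost in \cite{Devijver}, is what makes clustering possible here. These results are statistical: our estimator takes exponential time, and it does not exploit sparsity.

Earlier guarantees concern particular designs. The constant design with $p=1$ gives a Gaussian location mixture. Its sharp recovery threshold, for isotropic noise and fixed centers, is due to Ndaoud \cite{Ndaoud} and to Chen and Yang \cite{ChenYang}. In that setting it is known that the labels can be easier to find than the centers; see also \cite{MontanariWu}. Wang, Zhang and Mai \cite{WangZhangMai} show that several responses help a penalized EM algorithm, for sparse coefficients and a known noise covariance. Our model is also an overlapping mixture of Gaussian processes, for which L\'azaro-Gredilla et al.\ \cite{Lazaro} give a variational algorithm. We know of no earlier recovery threshold that covers a general design or kernel.

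The functional $\sigma$ is not new. It is the Gaussian case of the shared information, which comes from the work of Csisz\'ar and Narayan \cite{CN} on secret keys, and it is an analogue of the strength of a graph \cite{Cunningham}. Chan et al.\ \cite{Chan} use it to define clusters of random variables, and Raman and Varshney \cite{RV} use it in consistent clustering rules. The closest results in spirit are those of Wang and Hu \cite{WangHu}, who show that shared information governs the recovery of permutations in multi-view planted matching, and the recovery conditions for labels measured along the edges of a general graph \cite{Abbe,CSG}.

With independent measurements along edges, one can take a union bound over cuts. Here this fails: exponentially many ways of splitting a cluster may each cost only $O(\log n)$ per response. We merge groups of observations step by step instead, and choose each merge by a race of exponential clocks. The rates are tuned so that, with high probability, the whole sequence of merges coincides with a sequence that does not depend on the responses. The same data can then serve at every step.

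Section \ref{framework} describes the model and the strength, and Section \ref{results} states the three theorems. They are proved in Section \ref{proofs}, where the first one is reduced to three propositions. Section \ref{proofProp} proves the propositions, using two lemmas established in Section \ref{details}.

\section{Notations and framework}\label{framework}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the order of symmetric matrices. Throughout, $n\ge3$ and $2\le k\le n$.

\subsection{Finite mixture regression model with random coefficients}
Let $x_1,\dots,x_n\in\R^p$ be the rows of a known matrix $X$, and let $z_1,\dots,z_n\in[k]$ be unknown labels. We observe
\begin{equation}\label{model}
Y_i=\beta_{z_i}x_i+\varepsilon_i\in\R^q,\qquad i\in[n].
\end{equation}
Given the design and the labels:
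\begin{itemize}
\item the $p$ columns of the $q\times p$ matrix $\beta_r$ are independent with law $\mathcal N(0,\Gamma_r)$;
\item $\varepsilon_i$ has law $\mathcal N(0,\Sigma_{z_i})$;
\item $\beta_1,\dots,\beta_k,\varepsilon_1,\dots,\varepsilon_n$ are independent.
\end{itemize}
The \emph{clusters} are the sets $C_r=\{i:z_i=r\}$. The nonempty ones form the partition $\cC$ that we want to estimate. Clusters may be empty, so $k$ is only an upper bound on their number. The labels are deterministic unless stated otherwise. The usual mixture is obtained by drawing them independently.

\subsection{Boundedness assumption on the covariance matrices}
The matrices $\Gamma_r$ and $\Sigma_r$ are unknown and need not be diagonal. We assume that, for known constants $0<a\le A$,
\begin{equation}\label{bounds}
aI_q\preceq\Gamma_r\preceq AI_q,\qquad aI_q\preceq\Sigma_r\preceq AI_q,\qquad r\in[k].
\end{equation}
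The overall size of the signal is carried by the design. We set
$$\Lambda=(16A/a)^2,\qquad L=\min(k,\log n).$$

\subsection{Information and strength}
Let $K=XX^t$ and $H=I_n+K$. The law of the responses depends on the design only through $K$, which may be any positive semidefinite matrix. For $S\subset[n]$, let $H_S$ be the principal submatrix indexed by $S$, and let $h(S)=\frac12\log\det H_S$.

A \emph{family} is a collection $\cS$ of disjoint nonempty subsets of $[n]$. We write $|\cS|$ for its number of members and $\cup\cS$ for their union. Its \emph{information} is
$$\cI(\cS)=\sum_{S\in\cS}h(S)-h(\cup\cS)
=KL\Big(\mathcal N(0,H_{\cup\cS}),\ \bigotimes_{S\in\cS}\mathcal N(0,H_S)\Big)\ge0 .$$
For two members we write $\cI(S;S')$. By the data processing inequality, the information does not increase when members are shrunk or deleted. If $\cT$ is divided into subfamilies $\cT_1,\dots,\cT_j$, the definition gives
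\begin{equation}\label{chain}
\cI(\cT)=\cI(\{\cup\cT_1,\dots,\cup\cT_j\})+\sum_{l=1}^j\cI(\cT_l).
\end{equation}
Hence the information does not increase when members are merged. The definition also gives
\begin{equation}\label{chain2}
\cI(\{S_1,\dots,S_m\})=\sum_{l=2}^m\cI(S_l;S_1\cup\dots\cup S_{l-1}).
\end{equation}

\begin{defi}
The strength of $V\subset[n]$ is
$$\sigma(V)=\min\Big\{\frac{\cI(\cS)}{|\cS|-1}:\ \cup\cS=V,\ |\cS|\ge2\Big\},$$
with $\sigma(V)=+\infty$ if $|V|\le1$.
\end{defi}

The strength is related to prediction. For $i\notin W$ we have $\cI(\{i\};W)=-\frac12\log(1-\rho^2)$, where $\rho^2=K_{iW}H_W^{-1}K_{Wi}/H_{ii}$. When $\Gamma_r=\Sigma_r=I_q$, this is the fraction of the variance of a response of $i$ explained by observations $W$ of the same cluster. For $|V|\ge2$,
\begin{equation}\label{loo}
\sigma(V)\ \ge\ \frac12\min_{i,W}\cI(\{i\};W)\ \ge\ \min_{i,W}\frac{\sum_{j\in W}K_{ij}^2}{4H_{ii}\|H_V\|},
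\end{equation}
where $i\in V$, $W\subset V\setminus\{i\}$ and $|W|\ge|V|/2$. To see the first inequality, order the members in \eqref{chain2} by decreasing size and keep the last $\lfloor m/2\rfloor\ge(m-1)/2$ terms. The second follows from $-\log(1-\rho^2)\ge\rho^2$.

\section{Recovery of the clusters}\label{results}

Our main result holds for every design and every labeling.

\begin{theo}\label{upper}
Let $\delta\in(0,1)$ and $\kappa=32\Lambda^7$. There is a randomized partition $\hat\cC$ of $[n]$, computed from the data and from $(a,A,k,\delta)$, with the following property. Under \eqref{model} and \eqref{bounds}, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] every block of $\hat\cC$ is contained in a cluster;
\item[(ii)] every subset $V$ of a cluster such that
\begin{equation}\label{cond}
q\,\sigma(V)\ge\kappa\,\min(k,\log n)\,\log(n/\delta)
\end{equation}
is contained in a block of $\hat\cC$.
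\end{enumerate}
In particular, if all the clusters satisfy \eqref{cond}, then $\PP(\hat\cC=\cC)\ge1-\delta$.
\end{theo}

The theorem is non-asymptotic, and $p$ does not appear in it. It requires no lower bound on the proportions, and the covariance matrices are never estimated. If nothing is known about the number of clusters, one may take $k=n$. If a cluster is too weak to be recovered, the estimator still keeps each of its strong parts together, and does not mix it with other clusters. We have not tried to optimize $\kappa$.

The converse also holds for every design.

\begin{theo}\label{lower}
In the model \eqref{model}, let the labels be independent and uniform on $[k]$, and let $\Gamma_r=\Sigma_r=aI_q$ for all $r$. For every design and every estimator $\hat\cC$, randomized or not,
$$\PP(\hat\cC\ne\cC)\ \ge\ \frac14\,\PP\Big(q\min_{1\le l\le k/2}\sigma(C_{2l-1}\cup C_{2l})\le\frac1{16}\Big).$$
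\end{theo}

To compare the two theorems, draw the labels independently and uniformly on $[k]$, and put $\sigma_k^*=\min_r\sigma(C_r)$. Let $\mathrm{Err}(k)$ be the minimax value of $\PP(\hat\cC\neq\cC)$ over the covariances satisfying \eqref{bounds}. For every design and every even $k$,
\begin{equation}\label{twosided}
\frac14\,\PP\Big(q\sigma^*_{k/2}\le\frac1{16}\Big)\ \le\ \mathrm{Err}(k)\ \le\ \delta+\PP\Big(q\sigma_k^*<\kappa L\log\frac n\delta\Big).
\end{equation}

For an isotropic Gaussian design the threshold becomes explicit.

\begin{theo}\label{gauss}
Let $x_1,\dots,x_n$ be independent with law $\mathcal N(0,\tau^2I_p/p)$. Let the labels be independent, uniform on $[k]$, and independent of the design. Let $n\to\infty$, with $(p,q,k,\tau)$ depending on $n$ in such a way that $0<\tau\le1$, $k\le\sqrt n$ and $p\ge32\log n$. Put
$$q_0=\Big(\frac1{\tau^2}+\frac{kp}{n\tau^4}\Big)\log n .$$
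\begin{enumerate}
\item[(i)] There is a constant $\kappa'$, depending only on $A/a$, such that if $q\ge\kappa'Lq_0$, then under \eqref{model} and \eqref{bounds} the estimator of Theorem \ref{upper} with $\delta=1/n$ satisfies $\PP(\hat\cC=\cC)\to1$.
\item[(ii)] If $q\le q_0/24$ and $\Gamma_r=\Sigma_r=aI_q$ for all $r$, every estimator satisfies $\PP(\hat\cC=\cC)\le\frac12+o(1)$.
\end{enumerate}
\end{theo}

For fixed $k$ these bounds match up to a constant. The proof then shows that the factor $\log(n/\delta)$ in \eqref{cond} cannot be replaced by a quantity that is $o(\log n)$.

As an illustration, fix $k$ and take $\tau=1$ and $p=n^2$. A number of responses of order $n\log n$ gives exact recovery. Yet, given the design, the restriction of $\beta_r$ to the orthogonal complement of the $x_i$ is independent of the responses. Even with known labels, every estimator therefore satisfies $\E\|\hat\beta_r-\beta_r\|_F^2\ge(1-1/n)\,\E\|\beta_r\|_F^2$.

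\begin{rmq}[Splits in two parts are not enough]
Take $k=2$ with uniform labels, and $n=m^2$ observations forming $m$ groups of size $m$. Let $K_{ij}=m^2-m$ within a group and $K_{ij}=-m$ across groups. If $S$ has $\nu$ points in each of $s$ groups, then
$$\det H_S=(1+\nu m^2)^{s-1}\big(1+\nu m(m-s)\big).$$
With probability tending to one, each cluster meets each group. A split of a cluster in two then either separates two points of one group, or splits a system of representatives of the groups. In both cases the formula gives an information of at least $\frac12\log(m-1)$. However, the partition into groups gives $\sigma([n])\le\log(1+m^3)/(2m-2)$. By Theorem \ref{lower}, recovery needs $q\gtrsim\sqrt n/\log n$.
\end{rmq}

\begin{rmq}[The factor two]
In the lower bound of \eqref{twosided}, $\sigma^*_{k/2}$ cannot be replaced by $\sigma^*_k$, because a cluster may be found by elimination. Take $k=2$, orthonormal vectors $x_2,\dots,x_n$, and $x_1=x_2+\dots+x_n$. The cluster that does not contain $1$ has strength zero as soon as it has two points. For large $q$, testing each pair $\{1,i\}$ with Proposition \ref{tests} nevertheless recovers $\cC$.
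\end{rmq}

\begin{rmq}[Fixed coefficients, and estimation]
By Markov's inequality, Theorem \ref{upper} holds with probability at least $1-\sqrt\delta$ for every fixed $(\beta_1,\dots,\beta_k)$ outside a set of Gaussian measure at most $\sqrt\delta$. This set depends on the design, the labels and the covariances. Also, when all the clusters satisfy \eqref{cond}, any method for a single regression, such as the Lasso, can be run on each block of $\hat\cC$. It keeps the guarantees that it has with known labels, with a failure probability increased by at most $\delta$.
\end{rmq}

We do not know whether the factor $\min(k,\log n)$ in \eqref{cond} is necessary.

\section{Proofs of the theorems}\label{proofs}

\subsection{Notations}
For a family $\cS$ with at least two members, let
$$b(\cS)=\max_{\emptyset\ne\cA\subsetneq\cS}\cI\big(\cup\cA;\,\cup(\cS\setminus\cA)\big).$$
A \emph{grouping} of a family $\cT$ is a partition $g=\{\cT_1,\dots,\cT_j\}$ of $\cT$ into $j$ nonempty subfamilies, with $2\le j\le k$. We write $\bar g=\{\cup\cT_1,\dots,\cup\cT_j\}$. Define $\psi(\cT)=0$ if $|\cT|=1$, and otherwise, by induction on $|\cT|$,
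\begin{equation}\label{psi}
\psi(\cT)=\min_{g}\Big\{b(\bar g)+\sum_{\cT'\in g}\psi(\cT')\Big\},
\end{equation}
where $g$ runs over the groupings of $\cT$. A family is \emph{pure} if its union lies in one cluster. Finally, put
$$\gamma=q/\Lambda^7,\qquad \eta=\frac{\delta}{7n},\qquad u_0=\frac\eta n,\qquad w_u(\cT)=u^{|\cT|}e^{\gamma\psi(\cT)}\quad(u\ge0).$$

\subsection{The estimator and the main propositions}
The first proposition provides tests that do not use the unknown covariances.

\begin{prop}\label{tests}
For each family $\cS$ with $|\cS|\ge2$ there is an event $\Omega(\cS)$, defined from the data and from $(a,A)$, such that:
\begin{enumerate}
\item[(a)] if $\cS$ is pure, then $\PP(\Omega(\cS)^c)\le e^{-\gamma b(\cS)}$;
\item[(b)] if the members of $\cS$ are contained in pairwise different clusters, then $\PP(\Omega(\cS))\le e^{-\gamma b(\cS)}$.
\end{enumerate}
\end{prop}

We say that a family $\cT$ with $|\cT|\ge2$ is \emph{accepted} if $\Omega(\bar g)$ occurs for every grouping $g$ of $\cT$. The estimator starts from the partition into singletons and repeats the following step, where $\cP$ is the current partition.
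\begin{enumerate}
\item The \emph{candidates} are the subfamilies $\cT\subset\cP$ with $|\cT|\ge2$. Draw new independent standard exponential variables $\xi_\cT$, and define the time $\theta_\cT$ of each candidate by $w_{\theta_\cT}(\cT)=\eta\,\xi_\cT$.
\item Among the accepted candidates with $\theta_\cT\le u_0$, take the one with the smallest time and merge its members into one block. If there is none, stop and return $\hat\cC=\cP$.
\end{enumerate}
The \emph{ideal step} is the same, with ``accepted'' replaced by ``pure''. It uses the labels but not the responses. Coupling two selection rules through common exponential variables is the idea behind the Poisson matching lemma of Li and Anantharam \cite{LiA}.

\begin{prop}\label{step}
Let $\cP$ be a deterministic partition of $[n]$, each block of which lies in a cluster. Run the step and the ideal step from $\cP$ with the same variables $\xi_\cT$. Their outcomes differ with probability at most $6\eta$.
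\end{prop}

The third proposition will prevent the ideal procedure from stopping too early.

\begin{prop}\label{dense}
Every family $\cV$ with $|\cV|\ge2$ has a subfamily $\cT$ with $|\cT|\ge2$ and
$$\frac{\psi(\cT)}{|\cT|-1}\ge\frac1{4L}\,\frac{\cI(\cV)}{|\cV|-1}.$$
\end{prop}

\subsection{Proof of Theorem \ref{upper} from the propositions}
Run the ideal procedure from the singletons. It makes at most $n$ steps, and each of its blocks lies in a cluster. Its successive partitions depend only on the design, the labels and the exponential variables. Condition on the exponential variables drawn before a given step. The current ideal partition $\cP$ is then deterministic, while the responses and the new exponential variables keep their joint law.

Suppose that a subset $V$ of a cluster satisfies \eqref{cond} and is not contained in a block of $\cP$. Fix one such $V$, and let $\cV$ be the family of the blocks that meet it. Then $\cV$ is pure and $|\cV|\ge2$. Intersecting its members with $V$ gives $\cI(\cV)\ge(|\cV|-1)\sigma(V)$.

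Since $n\ge3$, we have $\log(n/\eta)\le4\log(n/\delta)$. Proposition \ref{dense} and \eqref{cond} therefore give a pure candidate $\cT$ with
$$\gamma\psi(\cT)\ge(|\cT|-1)\frac{q\sigma(V)}{4L\Lambda^7}\ge2(|\cT|-1)\log(n/\eta).$$
Thus $w_{u_0}(\cT)\ge(n/\eta)^{|\cT|-2}\ge1$. The ideal procedure stops at this step with probability at most
$$\PP(\theta_\cT>u_0)\le e^{-1/\eta}\le\eta .$$

Summing over the steps, the ideal output satisfies (ii) outside an event of probability at most $n\eta$. It always satisfies (i). By Proposition \ref{step}, outside an event of probability at most $6n\eta$, the step and the ideal step agree at every partition visited by the ideal procedure. In that case the two procedures coincide, by induction. As $7n\eta=\delta$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{lower}}
We recall a form of Fano's inequality. Let $\omega$ be uniform on a set of size $M$, let the data have law $P_\omega$, and let $Q$ be any law. Suppose that an estimator finds $\omega$ with probability $s$. If the data were drawn from $Q$ instead, it would find $\omega$ with probability $s_0\le1/M$. By data processing,
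\begin{equation}\label{fano}
s\log M-\log2\ \le\ \kl(s,s_0)\ \le\ \frac1M\sum_\omega KL(P_\omega,Q),
\end{equation}
where $\kl$ is the divergence between Bernoulli laws.

Condition on all the sets $C_{2l-1}\cup C_{2l}$, and suppose that one of them satisfies $q\sigma\le1/16$. To simplify the notation, say that it is $V=C_1\cup C_2$. Let $\{S_1,\dots,S_m\}$ be a partition attaining $\sigma(V)$, chosen as a function of $V$.

The labels in $V$ are independent and uniform on $\{1,2\}$. Condition further on the labels outside $V$, on the labels in $S_1$, and on the labels in each of $S_2,\dots,S_m$ up to the exchange of $1$ and $2$ in that set. What remains is a uniform $\omega\in\{0,1\}^{m-1}$. Different values of $\omega$ give different partitions $\cC$.

The collection of the nonempty sets $S_j\cap C_r$, for $j\le m$ and $r\le2$, does not depend on $\omega$. Let $Q$ be the law of the responses when each of these sets is made a separate cluster, with the same covariances. The $q$ response coordinates are i.i.d., so, ignoring empty sets,
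$$KL(P_\omega,Q)=q\sum_{r=1}^2\cI(\{S_1\cap C_r,\dots,S_m\cap C_r\})\le2q(m-1)\sigma(V)\le\frac{m-1}8 .$$

For every integer $d\ge1$ we have $\kl(3/4,2^{-d})>d/8$. Indeed, the left-hand side exceeds $0.13$ for $d=1$, and exceeds $0.51d-0.57$ for $d\ge2$. By \eqref{fano}, the conditional probability of success is less than $3/4$. Taking expectations concludes the proof. \qed

\subsection{Proof of Theorem \ref{gauss}}
Put $N=n/k\ge\sqrt n$. By the Chernoff bound, with probability $1-o(1)$ every cluster has between $N/2$ and $2N$ points. Condition on such labels.

\emph{Proof of (i).} The following three properties hold together with probability $1-o(1)$.
\begin{itemize}
\item For all $i$, $\tau^2/2\le\|x_i\|^2\le2\tau^2$. For a given $i$, this fails with probability at most $2e^{-p/16}\le2n^{-2}$.
\item For all $r$, $\|H_{C_r}\|\le16(1+\tau^2N/p)$. Indeed, an $m\times p$ standard Gaussian matrix has norm larger than $\sqrt m+\sqrt p+t$ with probability at most $e^{-t^2/2}$ (see \cite{DS}), and we take $t=\sqrt{2N}$.
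\item For all $r$ and all $i\in C_r$, at most $|C_r|/4$ indices $j\in C_r\setminus\{i\}$ satisfy $K_{ij}^2<\tau^2\|x_i\|^2/(16p)$. Indeed, given $x_i$, these events are independent and have probability less than $1/5$, so Hoeffding's inequality applies.
\end{itemize}
On this event $H_{ii}\le3$. Moreover $\sum_{j\in W}K_{ij}^2\ge N\tau^4/(256p)$ whenever $i\in C_r$, $W\subset C_r\setminus\{i\}$ and $|W|\ge|C_r|/2$. By \eqref{loo}, for an absolute constant $c>0$,
$$\min_r\sigma(C_r)\ge c\,\frac{N\tau^4}{p+\tau^2N}=c\,\frac{\log n}{q_0}.$$
Theorem \ref{upper}, applied given the design and the labels, proves (i) with $\kappa'=2\kappa/c$.

\emph{Proof of (ii).} By rescaling the responses we may take $a=1$. For $i\in C_1$, let $z^i$ be the labeling obtained by moving $i$ to the second cluster. These labelings define distinct partitions. Let $Q$ and $P_i$ be the laws of the design and the responses under $z$ and under $z^i$.

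The design and $(Y_j)_{j\ne i}$ have the same law under $Q$ and $P_i$. Given them, a coordinate of $Y_i$ has law $\mathcal N(m_1,v_1)$ under $Q$ and $\mathcal N(m_2,v_2)$ under $P_i$. Given the design, $m_1$ and $m_2$ are independent and centered, with variances
$$e_r=K_{iW_r}H_{W_r}^{-1}K_{W_ri},\qquad W_r=C_r\setminus\{i\},$$
and $v_r=H_{ii}-e_r\ge1$. Given the design, the divergence per coordinate is thus
$$\frac12\Big(\log\frac{v_1}{v_2}+\frac{v_2+e_1+e_2}{v_1}-1\Big)=\frac12\log\frac{v_1}{v_2}+\frac{e_1}{v_1}\le\frac{e_2}2+e_1 .$$
Now $e_r\le K_{ii}$ because $v_r\ge1$, and $e_r\le\sum_{j\in W_r}K_{ij}^2$ because $H\succeq I_n$. Averaging over the design,
$$KL(P_i,Q)\le3q\min\Big(\tau^2,\frac{N\tau^4}p\Big)\le\frac{6q\log n}{q_0}\le\frac{\log n}4 .$$
Let $J$ be uniform on $C_1$. Since $|C_1|\ge\sqrt n/2$, inequality \eqref{fano} shows that any estimator succeeds under the labeling $z^J$ with probability at most $\frac12+o(1)$.

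Finally, remove the conditioning on $z$. On $\{C_1\ne\emptyset\}$, the law of $z^J$ has density $|C_2|/(|C_1|+1)$ with respect to the uniform law on $[k]^n$. This density tends to $1$ in probability, so the total variation distance between the two laws tends to zero. This proves (ii). \qed

\section{Proofs of Propositions \ref{tests}, \ref{step} and \ref{dense}}\label{proofProp}

\subsection{Proof of Proposition \ref{tests}}
Let $T=\cup\cS$, and let $T=T_1\sqcup T_2$ be a split attaining $b(\cS)$. Let $Y_T$ be the $|T|\times q$ matrix of the responses, and put
$$D=\bigoplus_{S\in\cS}H_S,\qquad R=D^{-1/2}H_TD^{-1/2},\qquad Z=D^{-1/2}Y_T .$$
Let $R_1$ and $R_2$ be the diagonal blocks of $R$ indexed by $T_1$ and $T_2$. Since $D$ is block diagonal with respect to this split,
\begin{equation}\label{bdet}
2b(\cS)=\log\det R_1+\log\det R_2-\log\det R .
\end{equation}

For $S\subset C_r$, the covariance of $Y_S$, seen as a vector of $\R^S\otimes\R^q$, is $K_S\otimes\Gamma_r+I\otimes\Sigma_r$. By \eqref{bounds}, it lies between $aH_S\otimes I_q$ and $AH_S\otimes I_q$. In the two cases of the proposition, $Z$ is therefore centered Gaussian with
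\begin{align}
\text{(a):}&\quad aR\otimes I_q\preceq\Cov(Z)\preceq AR\otimes I_q, &&\E[Z_{T_1}Z_{T_2}^t]=\tr(\Gamma_r)\,R_{T_1T_2};\label{casea}\\
\text{(b):}&\quad aI\preceq\Cov(Z)\preceq AI, &&\E[Z_{T_1}Z_{T_2}^t]=0.\label{caseb}
\end{align}
In \eqref{casea}, $C_r$ is the cluster containing $T$.

Let $\lambda_j$ be the eigenvalues of $R$, with orthonormal eigenvectors $v_j$, and put
$$G_-=\sum_{\lambda_j<1/\Lambda}\log(1/\lambda_j),\qquad G_+=\sum_{\lambda_j>\Lambda}\log\lambda_j .$$
For $l=1,2$, let $U_l\subset\R^{T_l}$ be the span of the eigenvectors of $R_l$ with eigenvalue in $[1/\Lambda,\Lambda]$, and let $U=U_1\oplus U_2$. A subspace used as a subscript of a symmetric matrix denotes the compression to that subspace. Put
$$B=R_{U_1}\oplus R_{U_2},\qquad M=R_U-B,\qquad F=\|M\|_F^2 .$$
We use two lemmas, proved in Section \ref{details}.

\begin{lem}\label{detlemma}
With these notations, $2b(\cS)\le5G_-+4G_++\Lambda^4F$.
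\end{lem}

\begin{lem}\label{varlemma}
Let $\mu_1,\dots,\mu_d\in(0,1/\Lambda]$ and $G=\sum_j\log(1/\mu_j)$. Let $\zeta$ be a centered Gaussian vector of $\R^d\otimes\R^q$.
\begin{itemize}
\item If $\Cov(\zeta)\preceq A\diag(\mu_j^{1/2})\otimes I_q$, then $\PP(\|\zeta\|^2>aqG/4)\le e^{-qG/8}$.
\item If $\Cov(\zeta)\succeq a\diag(\mu_j^{-1/2})\otimes I_q$, then $\PP(\|\zeta\|^2\le aqG/4)\le e^{-qG/8}$.
\end{itemize}
\end{lem}

We build one test for each term in Lemma \ref{detlemma}. If a term is zero, the corresponding error bound is trivial.

\emph{Small eigenvalues.} Let $\zeta=(\lambda_j^{-1/4}Z^tv_j)_{\lambda_j<1/\Lambda}$ and $\mu_j=\lambda_j$. The first hypothesis of Lemma \ref{varlemma} holds in case (a), and the second in case (b). Both errors of the event $\{\|\zeta\|^2\le aqG_-/4\}$ are thus at most $e^{-qG_-/8}$.

\emph{Large eigenvalues.} Let $\zeta=(\lambda_j^{-1/4}Z^tv_j)_{\lambda_j>\Lambda}$ and $\mu_j=1/\lambda_j$. The two hypotheses now hold in the opposite order. Both errors of the event $\{\|\zeta\|^2>aqG_+/4\}$ are at most $e^{-qG_+/8}$.

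\emph{Cross terms.} Let $Z_U$ be obtained by projecting the columns of $Z$ on $U$, and let $\Delta=\tr(Z_U^tMZ_U)$. The diagonal blocks of $M$ vanish. By \eqref{casea} and \eqref{caseb}, we get $\E\Delta=\tr(\Gamma_r)F\ge aqF$ in case (a), and $\E\Delta=0$ in case (b).

The matrices $B+M=R_U$ and $B-M$ are conjugate by a change of sign on $U_2$, so both are positive. Hence $\|M\|\le\Lambda$ and $R_U\preceq2B\preceq2\Lambda I$. In both cases, $\Cov(Z_U)\preceq2A\Lambda I$. Consequently $\Delta-\E\Delta$ has the law of $\sum_l\nu_l(\chi_l-1)$, where the $\chi_l$ are independent $\chi^2_1$ variables and
$$\sum_l\nu_l^2\le4A^2\Lambda^2qF,\qquad\max_l|\nu_l|\le2A\Lambda^2 .$$
Recall that $\E e^{t(\chi_l-1)}\le e^{2t^2}$ for $|t|\le1/4$. The value $s=a/(32A^2\Lambda^2)$ satisfies $s\max_l|\nu_l|\le1/4$. For either sign, the Chernoff bound gives
$$\PP\big(\pm(\Delta-\E\Delta)\ge aqF/2\big)\le\exp\Big(-\frac{saqF}2+8s^2A^2\Lambda^2qF\Big)=\exp\Big(-\frac{2qF}{\Lambda^3}\Big).$$
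This bounds both errors of the event $\{\Delta\ge aqF/2\}$.

\emph{Conclusion.} Let $\alpha=\max(G_-/8,\,G_+/8,\,2F/\Lambda^3)$, and let $\Omega(\cS)$ be the event corresponding to a term that attains this maximum. This choice does not depend on the responses. Both errors are at most $e^{-q\alpha}$. Since $\Lambda\ge256$, Lemma \ref{detlemma} gives
$$2b(\cS)\le(72+\Lambda^7/2)\,\alpha\le\Lambda^7\alpha .$$
Hence $q\alpha\ge\gamma b(\cS)$. \qed

\subsection{Proof of Proposition \ref{step}}
By \eqref{psi}, every grouping $g$ of a candidate $\cT$ satisfies
\begin{equation}\label{key}
w_u(\cT)\,e^{-\gamma b(\bar g)}\le\prod_{\cT'\in g}w_u(\cT'),
\end{equation}
and both sides are monomials of degree $|\cT|$ in $u$.

Let $\Phi(u)$ be the sum of $w_u(\cT)$ over all nonempty pure subfamilies of $\cP$, including those with one member. Put
$$\Psi(u)=\sum_{j\ge2}\frac{\Phi(u)^j}{j!}=e^{\Phi(u)}-1-\Phi(u).$$
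Every set $g$ of at least two disjoint pure subfamilies contributes the term $\prod_{\cT'\in g}w_u(\cT')$ to the expansion of $\Psi$. Thus a sum of such terms over distinct sets $g$ is dominated by $\Psi$, coefficient by coefficient.

Let $\theta$ be the smallest time of a pure candidate, with $\theta=\infty$ if there is none. The subfamilies with one member contribute $|\cP|u$ to $\Phi(u)$, and this is at most $\eta$ for $u\le u_0$. Hence
$$\PP(\theta>u)=\exp\Big(-\frac{\Phi(u)-|\cP|u}\eta\Big)\le e^{1-\Phi(u)/\eta},\qquad 0\le u\le u_0 .$$
The change of variable $v=\Phi(u)$ and the bound $\eta\le1/21$ give
\begin{equation}\label{integral}
\frac1\eta\int_0^{u_0}\Psi'(u)\,\PP(\theta>u)\,du\le\frac e\eta\int_0^\infty(e^v-1)e^{-v/\eta}\,dv=\frac{e\eta}{1-\eta}\le3\eta .
\end{equation}

Put $\bar\theta=\min(\theta,u_0)$. The two steps have the same outcome unless one of the following two events occurs.

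\emph{First event: an impure candidate with $\theta_\cT\le\bar\theta$ is accepted.} Sorting the members of an impure candidate by cluster defines a grouping $g$ into pure subfamilies. By Proposition \ref{tests}(b), the candidate is accepted with probability at most $e^{-\gamma b(\bar g)}$. The responses, the time $\theta_\cT$ and the variable $\bar\theta$ are independent, and $\PP(\theta_\cT\le u)\le w_u(\cT)/\eta$. By a union bound and \eqref{key}, the first event has probability at most
$$\frac1\eta\,\E\,\Psi(\bar\theta)=\frac1\eta\int_0^{u_0}\Psi'(u)\,\PP(\theta>u)\,du\le3\eta .$$

\emph{Second event: $\theta\le u_0$, and the pure candidate attaining $\theta$ is not accepted.} The times are independent, and $\theta_\cT$ has hazard rate $\partial_uw_u(\cT)/\eta$. They are also independent of the responses. By Proposition \ref{tests}(a) and a union bound over the groupings, the second event has probability at most
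$$\frac1\eta\int_0^{u_0}\ \sum_{\cT}\ \sum_{g}\partial_uw_u(\cT)\,e^{-\gamma b(\bar g)}\ \PP(\theta>u)\,du,$$
where $\cT$ runs over the pure candidates and $g$ over the groupings of $\cT$. Each $g$ is a set of at least two disjoint pure subfamilies, and it determines $\cT$. By \eqref{key} and the domination of the coefficients, the double sum is at most $\Psi'(u)$. By \eqref{integral}, the second event also has probability at most $3\eta$. \qed

\subsection{Proof of Proposition \ref{dense}}
By \eqref{chain2} and monotonicity, $\cI(\cS)\le(|\cS|-1)\,b(\cS)$. With \eqref{chain} and \eqref{psi}, an induction gives $\cI(\cT)\le(k-1)\psi(\cT)$ for every family $\cT$. If $L=k$, we may therefore take $\cT=\cV$.

Suppose now that $L=\log n$. We select a subfamily of maximal logarithmically corrected density, as is done to extract expanders from graphs \cite{KS}. Let $\cT$ maximize
$$\varrho=\frac{\cI(\cT)}{|\cT|\log|\cT|}$$
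among the subfamilies of $\cV$ with at least two members, and let $t=|\cT|$. Comparing with $\cV$ gives
\begin{equation}\label{rho}
\varrho\ge\frac{\cI(\cV)}{2(|\cV|-1)\log n}.
\end{equation}
Every nonempty $\cA\subset\cT$ satisfies $\cI(\cA)\le\varrho|\cA|\log|\cA|$. If $|\cA|=st$ with $1/3\le s\le2/3$, then \eqref{chain} yields
\begin{equation}\label{balanced}
\cI\big(\cup\cA;\cup(\cT\setminus\cA)\big)\ge\varrho t\Big(s\log\frac1s+(1-s)\log\frac1{1-s}\Big)\ge\frac{\varrho t}2 .
\end{equation}

We construct a decreasing sequence of subfamilies, starting from $\cT^0=\cT$. Given $\cT^l$ with more than $2t/3$ members, take a grouping attaining $\psi(\cT^l)$.
\begin{itemize}
\item If one group has more than $2t/3$ members, call it $\cT^{l+1}$ and continue.
\item Otherwise, some union of groups has between $t/3$ and $2t/3$ members. Indeed, either a single group has at least $t/3$ members, or we add groups one at a time until this size is reached. Call this union $\cT^{l+1}=\cA$, and stop.
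\end{itemize}
In both cases $\cT^{l+1}$ is a proper nonempty union of groups of $\cT^l$. By \eqref{psi} and the definition of $b$,
$$\psi(\cT)\ge\sum_l\cI\big(\cup\cT^{l+1};\cup(\cT^l\setminus\cT^{l+1})\big).$$
By \eqref{chain2}, this sum is the information of the family made of $\cup\cA$ and of the sets $\cup(\cT^l\setminus\cT^{l+1})$. Merging the latter sets and using \eqref{balanced}, we get $\psi(\cT)\ge\varrho t/2$. Together with \eqref{rho}, this proves the proposition. \qed

\section{Some details}\label{details}

\subsection{Proof of Lemma \ref{detlemma}}
We use Cauchy's interlacing theorem. The $j$-th largest eigenvalue of a compression of a symmetric matrix is at most the $j$-th largest eigenvalue of the matrix. Its $j$-th smallest eigenvalue is at least the $j$-th smallest eigenvalue of the matrix. Determinants on a zero-dimensional space equal $1$.

Let $W_l$ be the orthogonal complement of $U_l$ in $\R^{T_l}$, and let $W=W_1\oplus W_2$. Since $U_l$ is invariant under $R_l$, we have $\det R_l=\det R_{U_l}\det R_{W_l}$. The Schur complement formula gives $\det(R^{-1})_W=\det R_U/\det R$. Therefore \eqref{bdet} becomes
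\begin{equation}\label{decomp}
2b(\cS)=\log\det R_{W_1}+\log\det R_{W_2}+\log\det(R^{-1})_W+\log\frac{\det B}{\det R_U}.
\end{equation}

\emph{The first two terms.} Each eigenvalue of $R_{W_l}$ is an eigenvalue of $R_l$ that is smaller than $1/\Lambda$ or larger than $\Lambda$. Dropping the small ones and applying interlacing to the large ones gives $\log\det R_{W_l}\le G_+$.

\emph{The third term.} Let $d$ be the number of eigenvalues of $R$ outside $[1/\Lambda,\Lambda]$, so that $d\log\Lambda\le G_-+G_+$. By interlacing, $\dim W_l\le d$. Interlacing for $R^{-1}$ then gives
$$\log\det(R^{-1})_W\le G_-+2d\log\Lambda\le3G_-+2G_+ .$$

\emph{The last term.} Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $B^{-1/2}R_UB^{-1/2}$, and order the $\lambda_j$ increasingly too. Since $\sum_j(\mu_j-1)=\tr(B^{-1}M)=0$,
$$\log\frac{\det B}{\det R_U}=\sum_j(\mu_j-1-\log\mu_j).$$
We have $\mu-1-\log\mu\le(\mu-1)^2/\mu$ for all $\mu>0$. The indices with $\mu_j\ge\Lambda^{-2}$ thus contribute at most
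$$\Lambda^2\,\|B^{-1/2}MB^{-1/2}\|_F^2\le\Lambda^4F .$$
Since $B\preceq\Lambda I$, the min-max principle and interlacing give $\mu_j\ge\lambda_j/\Lambda$. If $\mu_j<\Lambda^{-2}$, it follows that $\lambda_j<1/\Lambda$ and
$$\mu_j-1-\log\mu_j\le\log(\Lambda/\lambda_j)\le2\log(1/\lambda_j).$$
These indices contribute at most $2G_-$. Adding all the bounds in \eqref{decomp} proves the lemma. \qed

\subsection{Proof of Lemma \ref{varlemma}}
Recall that $\E e^{s\|\zeta\|^2}=\det(I-2s\Cov(\zeta))^{-1/2}$ whenever the matrix $I-2s\Cov(\zeta)$ is positive definite.

In the first case, $\Cov(\zeta)\preceq A\Lambda^{-1/2}I=(a/16)I$, so $\E e^{4\|\zeta\|^2/a}\le2^{qd/2}$. Moreover $G\ge d\log\Lambda\ge8d\log2$. Markov's inequality gives
$$\PP(\|\zeta\|^2>aqG/4)\le e^{-qG}\,2^{qd/2}\le e^{-qG/8}.$$

In the second case, $\E e^{-\|\zeta\|^2/(2a)}\le\prod_j(1+\mu_j^{-1/2})^{-q/2}\le e^{-qG/4}$. Markov's inequality gives
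$$\PP(\|\zeta\|^2\le aqG/4)\le e^{qG/8}\,e^{-qG/4}=e^{-qG/8},$$
which completes the proof. \qed

\end{document}
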